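\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Hel}{\mathrm{H}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Limits of inference from a differentially private\\ bi-degree sequence in weighted directed networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The weighted $p_0$ model describes directed networks on $n$ nodes whose edges take $q$ values. When its bi-degree sequence is released with discrete Laplace noise at privacy level $\epsilon\le1$, the moment estimator is known to be asymptotically normal under conditions that include $(q^2/\epsilon)^4e^{36L}=o(n/\log n)$, where $L\ge1$ bounds the parameters. In this paper, we show how far this condition can be relaxed by any estimator. Let $\nu=q^2e^{2L}/(n\epsilon)$, and suppose that $q^2e^{2L}\le n$ and $\epsilon\ge n^{-1/2}$. If $\nu\to\infty$, every estimator based on the release loses, in the worst case, a factor of order at least $\min\{\nu^{3/2},n^{1/2}\}$ in comparing two nodes of high degree. The loss is caused by the noise on the other nodes. If $\nu=o((\log n)^{-7})$, a bias-corrected estimator compares any two nodes with the first-order error that the moment estimator would have if all other parameters were known. The threshold is thus determined up to a logarithmic factor in this range.
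\end{abstract}

\section{Introduction}

The degrees of a network are often the only summary of it that a data holder is willing to publish. For directed networks, the model suited to this summary is the $p_0$ model, a submodel of the $p_1$ model of \citet{HL}. \citet{YLZ} developed its asymptotic theory, and \citet{ZCQY} treated edges with finitely many weights.

Degrees can still disclose individual relationships, and a standard remedy is to add noise so that the output is differentially private [\citet{DMNS}]. \citet{KS} studied inference from noisy degrees in the undirected $\beta$-model. \citet{Yan} showed that a noisy bi-degree sequence can be inserted directly into the moment equations of the binary $p_0$ model.

\citet{Wang} extended this approach to weights in $\{0,\ldots,q-1\}$, with $q$ fixed. By their central limit theorem, the estimated difference of two node parameters has the same asymptotic variance as it has without noise. For privacy level $\epsilon\le1$ and parameters bounded by $L$, their main condition is
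\begin{equation}\label{eq:old}
(q^2/\epsilon)^4e^{36L}=o(n/\log n),
\end{equation}
and they suggested that it might be relaxed.

Sufficient conditions for related models were given by \citet{FZY} and \citet{PHL}. \citet{Chang} and \citet{SYJ} studied mechanisms that perturb the edges. The closest lower bounds that we know are those of \citet{MN}, which concern the average squared error in binary graph and hypergraph $\beta$-models with bounded parameters. They do not show whether the noise on one node can obstruct inference about another.

In this paper, we show that it can, and we find when. We allow $q$ and $L$ to grow with $n$. The governing quantity is
\begin{equation}\label{eq:nu}
\nu=\frac{q^2e^{2L}}{n\epsilon}.
\end{equation}
Our first result is a lower bound, valid for $q^2e^{2L}\le n$, $n^{-1/2}\le\epsilon\le1$ and large $\nu$. We construct networks with two hubs whose own degrees are hardly affected by the noise. Yet every estimator of the difference of their parameters has a worst-case error of order at least $\min\{\nu^{3/2},n^{1/2}\}$ times the usual standard error. With many weight levels, this happens even for bounded parameters. Our second result is that, for a suitably corrected estimator, \eqref{eq:old} can be replaced by
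\[
(q^2/\epsilon)\,e^{2L}=o\big(n/(\log n)^7\big).
\]
In the range above, the two results match up to the logarithm.

The lower bound uses priors with matching moments [\citet{LNS}] and reflects the difficulty of deconvolution [\citet{Fan}]. The bias that the estimator removes is of the incidental parameter type [\citet{NS}, \citet{FW}]. We remove it by iteration, following \citet{HM} and \citet{KZ}; see \citet{BJW} for another approach to corrections of high order. The linear term in our expansion is that of \citet{YLZ} and \citet{JW}. The additional work lies in decoupling the out-degrees from the in-degrees in the lower bound, and in controlling the corrections when the information differs between nodes by a power of $n$.

The rest of the article is arranged as follows. Section~\ref{s:model} recalls the model and the release. Section~\ref{s:main} states the two theorems. Section~\ref{s:ex} gives two examples, and Section~\ref{s:disc} lists what remains open. All proofs are in Section~\ref{s:proofs}.

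\section{Model and differential privacy}\label{s:model}

\subsection{The weighted $p_0$ model}

For $q\ge2$ and $t\in\R$, let $P_t$ be the distribution on $\{0,\ldots,q-1\}$ with mass proportional to $e^{kt}$ at $k$. Denote its mean by $\mu(t)$ and its variance by $w(t)=\mu'(t)$. The edge weights $a_{ij}$, $1\le i\ne j\le n$, are independent, with $a_{ij}\sim P_{\alpha_i+\beta_j}$ and $\beta_n=0$. The parameter is $\theta=(\alpha_1,\ldots,\alpha_n,\beta_1,\ldots,\beta_{n-1})^\top$. The out- and in-degrees are $d_i^+=\sum_{j\ne i}a_{ij}$ and $d_j^-=\sum_{i\ne j}a_{ij}$.

It is convenient to change signs and to put
\[
x=(\alpha,-\beta)\in\R^{2n},\qquad d=(d^+,-d^-)\in\Z^{2n}.
\]
Each of $\alpha_i$, $\beta_j$, $\alpha_i-\alpha_j$, $\alpha_i+\beta_j$ and $\beta_i-\beta_j$ is then a contrast $x_a-x_b$. Let $\one_a$ be the $a$th coordinate vector. For an edge $e=(i,j)$, put $b_e=\one_i-\one_{n+j}$, $t_e=b_e^\top x$ and $w_e=w(t_e)$. Then
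\[
\E d=\Phi(x):=\sum_e\mu(b_e^\top x)b_e,\qquad \mathrm{Cov}(d)=V:=\sum_ew_eb_eb_e^\top .
\]
We write $v_a=V_{aa}$ and $\omega_{ab}=(1/v_a+1/v_b)^{1/2}$. This is the standard error of $x_a-x_b$ used in the confidence intervals of \citet{Wang}.

\subsection{Differential privacy}

A mechanism is $\epsilon$-edge differentially private if changing the weight of one edge multiplies the probability of any event by at most $e^\epsilon$. Up to signs, the release of \citet{Wang} is $z=d+\eta$, where the $\eta_a$ are independent of each other and of the network, with mass function
\begin{equation}\label{eq:lap}
\rho(k)\propto e^{-|k|/\sigma}\quad(k\in\Z),\qquad \sigma=2(q-1)/\epsilon .
\end{equation}
Its privacy follows from the inequality
\begin{equation}\label{eq:lip}
|\log\rho(k+1)-\log\rho(k)|\le1/\sigma\qquad(k\in\Z).
\end{equation}
Their estimator $\widehat\theta$ solves the first $2n-1$ equations of $\Phi(x)=z$.

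Throughout, $0<\epsilon\le1$ and $L\ge1$, so that $\sigma\ge q$. The quantities $q$, $L$, $\epsilon$ and $\theta$ may depend on $n$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

\section{Main Results}\label{s:main}

\subsection{A lower bound for all estimators}

Consider the networks in which nodes $1$ and $2$ are hubs in the following sense:
\[
\mathcal H=\big\{\theta:\ \|\theta\|_\infty\le L,\ \ |\alpha_a+\beta_j|\le2/q\ \text{ for }a=1,2\text{ and }j<n\big\}.
\]
On $\mathcal H$ we have $v_1\asymp v_2\asymp nq^2$, and hence $\omega_{12}\asymp1/(q\sqrt n)$. The noise on the out-degrees of the hubs is negligible relative to their sampling error when $\epsilon\sqrt n\to\infty$.

\begin{theorem}\label{th:lower}
There are absolute constants $c,C_0>0$ with the following property. Assume that $q^2e^{2L}\le n$, $\epsilon\ge n^{-1/2}$ and $\nu\ge C_0$.

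(i) Under the release \eqref{eq:lap}, every estimator $T(z)$ satisfies
\[
\sup_{\theta\in\mathcal H}\P_\theta\Big(|T(z)-(\alpha_1-\alpha_2)|\ge\frac{c}{q\sqrt n}\min\{\nu^{3/2},\sqrt n\}\Big)\ge\frac14 .
\]

(ii) If \eqref{eq:lap} is replaced by any mass function satisfying \eqref{eq:lip}, the same bound holds with $\nu$ in place of $\nu^{3/2}$.
\end{theorem}

\begin{remark}
To convert a difference of out-degrees into $\alpha_1-\alpha_2$, one needs the empirical distribution of the $\beta_j$ at resolution $1/q$. In our construction, each $\beta_j$ is seen through noise of size $\nu/q$. For $L=1$, $q=\lfloor\sqrt n/3\rfloor$ and $\epsilon=n^{-1/4}$, the error is therefore of order at least $n^{3/8}\omega_{12}$. For fixed $q$ and $\nu\ge n^{1/3}$, the theorem rules out uniformly consistent estimation of $\alpha_1-\alpha_2$, although both hubs have out-degrees of order $n$.
\end{remark}

\subsection{Estimation in the weighted $p_0$ model}

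Let $\R_0^{2n}$ be the space of vectors with sum zero, and let $\Pi$ be the orthogonal projection onto it. On this space, $\Phi$ is the gradient of a function with positive definite Hessian. It is therefore a diffeomorphism onto an open set $\mathcal O\subset\R_0^{2n}$. Let $x(y)$ be its inverse.

Put $K=\lceil\log n\rceil$. For a smooth function $F$ on $\mathcal O$, define
\begin{equation}\label{eq:B}
\B F(y)=\sum_{l=2}^K\frac1{l!}\,\E_{x(y)}\big\{F^{(l)}(y)[\xi^l]\big\},\qquad \xi=\Pi z-y .
\end{equation}
Here $F^{(l)}(y)[\xi^l]$ is the $l$th derivative in the direction $\xi$, and $z$ is a release generated under the parameter $x(y)$. Thus $\B F$ is a Taylor approximation to the bias of $F(\Pi z)$. With $F_0(y)=x_a(y)-x_b(y)$, we estimate $x_a-x_b$ by
\[
T_{ab}=\sum_{k=0}^K\big((-\B)^kF_0\big)(\Pi z),
\]
and we set $T_{ab}=0$ if $\Pi z\notin\mathcal O$. This estimator depends on the network only through $z$, so it is $\epsilon$-edge differentially private. It does not require knowledge of $L$.

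\subsection{Asymptotic properties of the estimator}

\begin{theorem}\label{th:upper}
Assume that $\|\theta\|_\infty\le L$, that the release is \eqref{eq:lap}, and that $\nu=o((\log n)^{-7})$. Then $\Pi z\in\mathcal O$ with probability tending to one, and for any sequence of pairs $a\ne b$,
\begin{equation}\label{eq:oracle}
T_{ab}-(x_a-x_b)=\frac{z_a-\E z_a}{v_a}-\frac{z_b-\E z_b}{v_b}+o_p\big(\omega_{ab}+\sigma\omega_{ab}^2\big).
\end{equation}
If in addition $\sigma\omega_{ab}\to0$, then $\{T_{ab}-(x_a-x_b)\}/\omega_{ab}$ converges in distribution to $N(0,1)$. This remains true when $\omega_{ab}$ is evaluated at $x(\Pi z)$.
\end{theorem}

\begin{remark}
The leading term in \eqref{eq:oracle} is what one obtains by solving the $a$th and the $b$th moment equations, each with all other parameters known. On $\mathcal H$, with $\epsilon\ge n^{-1/2}$, it is $O_p(1/(q\sqrt n))$ for the two hubs. Hence, in the range $q^2e^{2L}\le n$ and $\epsilon\ge n^{-1/2}$, no estimator can satisfy \eqref{eq:oracle} for all $\|\theta\|_\infty\le L$ when $\nu\to\infty$. By Theorem~\ref{th:lower}(ii), no other independent noise satisfying \eqref{eq:lip} preserves the rate $1/(q\sqrt n)$ there.
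\end{remark}

\section{Examples}\label{s:ex}

The first example shows that the loss in Theorem~\ref{th:lower} belongs to the release and is not forced by privacy.

\begin{proposition}\label{pr:other}
If $\epsilon\ge n^{-1/2}$, there is an $\epsilon$-edge differentially private estimator of $\alpha_1-\alpha_2$, computed from the network, whose error is $O_p(1/(q\sqrt n))$ uniformly on $\mathcal H$.
\end{proposition}

The second shows that the estimator $\widehat\theta$ of \citet{Wang} fails well before the threshold, even with bounded parameters and a fixed privacy level. Some correction is therefore needed in Theorem~\ref{th:upper}.

\begin{proposition}\label{pr:bias}
Let $L=\epsilon=1$, $q/n^{1/4}\to\infty$ and $q^2=o(n/(\log n)^7)$. There is a sequence $\theta\in\mathcal H$ such that, with probability tending to one, $\widehat\theta$ exists and
\[
\hat\alpha_1-\hat\alpha_2-(\alpha_1-\alpha_2)\ge c\,\frac{q^2}{\sqrt n}\,\omega_{12}.
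\]
The coverage probability of the Wald interval for $\alpha_1-\alpha_2$ tends to zero.
\end{proposition}

\section{Discussion}\label{s:disc}

For $q^2e^{2L}\le n$ and $n^{-1/2}\le\epsilon\le1$, we have located the point at which the noise on other nodes begins to obstruct the comparison of two given nodes. It is $\nu\asymp1$, up to a factor $(\log n)^7$. We have not determined the correct logarithmic factor or the threshold outside this range. Beyond the threshold we prove only a lower bound, and we do not claim that the exponent $3/2$ is optimal. Finally, $T_{ab}$ is explicit, but we do not give a polynomial-time algorithm for it.

\section{Proofs}\label{s:proofs}

\subsection{Preliminaries}

\subsubsection{Concentration inequalities}

We use three known results.
\begin{itemize}
\item[(I1)] [\citet{PS}] Let $X_i$ be independent centered elements of a Hilbert space, with $|X_i|\le H$ and $\sum\E|X_i|^2\le B^2$. Then $\P(|\sum X_i|\ge u)\le2\exp\{-u^2/(2B^2+2Hu)\}$.
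\item[(I2)] [\citet{Tropp}, Theorem 1.1] Let $X_i$ be independent positive semidefinite $m\times m$ matrices of operator norm at most $1$, and let $\sum\E X_i$ have norm $1$. Then $\P(\|\sum X_i\|_{\rm op}\ge u)\le m(e/u)^u$ for $u\ge1$.
\item[(I3)] [Efron--Stein; \citet{BLM}, Theorem 3.1] If $Z$ is a square integrable function of independent variables, and $Z_i$ is a function of all but the $i$th, then $\Var Z\le\sum_i\E(Z-Z_i)^2$.
\end{itemize}

\subsubsection{The distribution of one edge}

Let $m_l(t)$ be the $l$th central moment of $P_t$. Part (iii) below represents these moments by a random variable even when $t$ is complex.

\begin{lemma}\label{le:edge}
Let $t\in\R$ and $w=w(t)$.

(i) We have $e^{-|t|}/4\le w\le q^2/4$, and $w\ge cq^2$ if $|t|\le2/q$.

(ii) The functions $\mu$ and $m_l$ extend holomorphically to the disc $|t'-t|\le c/q$, and $|w(t')/w-1|\le Cq|t'-t|$ there.

(iii) For each $t'$ in this disc, there are centered complex random variables $Y$ and $Y^\circ$ with $|Y|\le10q$, $\E|Y|^2=100w$, $\E|Y^\circ|^2\le Cq^2w$ and
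\[
\E Y^l=m_l(t'),\qquad \E[Y^\circ\, lY^{l-1}]=m_l'(t')\qquad(l\ge1).
\]
\end{lemma}

\begin{proof}
(i) The upper bound follows from the range of $P_t$. Comparing two independent copies gives $w\ge\frac12(1-\max_kP_t(k))$, and $\max_kP_t(k)\le(1+e^{-|t|})^{-1}$. If $|t|\le2/q$, then $P_t\ge e^{-2}P_0$, so $w\ge e^{-2}(q^2-1)/12$.

(ii) Let $X$ be the centered version of $P_t$, and put $s=t'-t$ and $Z(s)=\E e^{sX}$. For $|s|\le c/q$,
\[
Z=1+O(w|s|^2),\qquad Z'=O(w|s|),\qquad Z''=w\{1+O(q|s|)\}.
\]
The claims follow from $\mu(t')=\mu(t)+Z'/Z$ and $m_l(t')=\E[(X-Z'/Z)^le^{sX}]/Z$. For small $c$ we have $|Z'/Z|\le\sqrt w$, so $|m_l(t')|\le4w(2q)^{l-2}$ for $l\ge2$. After halving $c$, Cauchy's estimate gives $|m_l'(t')|\le Cqw(2q)^{l-2}$.

(iii) Put $R=10q$ and
\[
f(\psi)=\frac w{q^2}+2\,\mathrm{Re}\sum_{l\ge2}\frac{m_l(t')}{R^l}e^{-il\psi}\ \ge\ \frac w{2q^2}.
\]
Let $Y=Y^\circ=0$ with probability $1-w/q^2$. Assign the remaining mass $f(\psi)\,d\psi/(2\pi)$, $0\le\psi<2\pi$, to
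\[
Y=Re^{i\psi},\qquad Y^\circ=\frac1{f(\psi)}\sum_{l\ge2}\frac{m_l'(t')}{lR^{l-1}}e^{-i(l-1)\psi}.
\]
Then $|Y^\circ|\le Cq^2$. The moment identities follow from the orthogonality of the functions $e^{il\psi}$.
\end{proof}

\subsection{Proofs for Theorem \ref{th:lower}}

Let $\TV$ denote total variation distance, and put $\Hel(P,Q)=\|\sqrt P-\sqrt Q\|_2$. Recall that $\TV\le\Hel$ and that $\Hel^2$ is subadditive over products. Set
\[
\ell=L-\tfrac12,\qquad p=e^{-2\ell}\le e^{-1},\qquad B=np/q .
\]
The assumptions give $\nu\le\sqrt n$, so $n$ is large when $C_0$ is. They also give
\begin{equation}\label{eq:scales}
q\le\sqrt{np}\le B\le C\sigma/\nu,\qquad np^3/q^6\le C\nu^{-3}.
\end{equation}

\subsubsection{A path of priors}

We first move $\alpha_1-\alpha_2$ without moving the average weights sent by the hubs. For a small constant $u>0$, let $u^\pm=\pm u\,(2,-1,-1)$, and define
\[
\varphi(t)=\frac{\mu(t/q)}q,\qquad M_\pm(t)=\sum_{j=1}^3\varphi\big(t+q\log(1+u_j^\pm/q)\big).
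\]

\begin{lemma}\label{le:path}
There are absolute constants $u,s_0\in(0,1/8]$ and smooth functions $t_1,t_2:[0,s_0]\to[-1,1]$ with $|t_a'|\le C$ such that
\begin{equation}\label{eq:match}
(\tfrac12+s)M_+(t_a(s))+(\tfrac12-s)M_-(t_a(s))\quad\text{is constant in $s$ for }a=1,2,
\end{equation}
and $|(t_1-t_2)(s)-(t_1-t_2)(0)|\ge cs$.
\end{lemma}

\begin{proof}
The derivatives of $\varphi$ are cumulants of a variable in $[0,1]$, so each is bounded uniformly in $q$. Also $\varphi'\ge c$ on $[-2,2]$. Since $\sum_ju_j^+=0$ and $\sum_j(u_j^+)^3=6u^3$, Taylor's formula gives, on $[-1,1]$,
\[
M_+-M_-=2u^3\varphi'R_q+O(u^4),\quad M_\pm'=3\varphi'+O(u),\quad
R_q:=\frac{\varphi'''}{\varphi'}-\frac{3\varphi''}{q\varphi'}+\frac2{q^2}.
\]
The function $\varphi'$ is even, analytic and nonconstant. Hence the odd part of $R_q$ does not vanish identically on $[-\frac12,\frac12]$. As $q\to\infty$, $\varphi'$ converges with its derivatives to the variance function of the tilted uniform distribution on $[0,1]$, namely
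\begin{equation}\label{eq:winf}
w_\infty(t)=\frac1{12}-\frac{t^2}{240}+\frac{t^4}{6048}+O(t^6).
\end{equation}
Thus $R_q\to w_\infty''/w_\infty=-\frac1{10}+(\frac1{42}-\frac1{200})t^2+O(t^4)$, which is also nonconstant. We can therefore choose $t_1(0),t_2(0)\in[-\frac12,\frac12]$ at which the values of $R_q$ differ by at least an absolute constant.

Define $t_a(s)$ by \eqref{eq:match} and the implicit function theorem. Its first two derivatives are bounded, and $t_a'(0)=-\frac23u^3R_q(t_a(0))+O(u^4)$. It remains to take $u$ small and then $s_0$ small.
\end{proof}

For $0\le s\le s_0$, define a prior as follows. Set $\alpha_a=\ell+t_a(s)/q$ for $a=1,2$, and $\alpha_i=-\ell$ for $i\ge3$. Form $J=\lfloor(n-3)/3\rfloor$ disjoint triples from the columns $3,\ldots,n-1$. Independently for each triple, draw a sign $\chi$ with $\P(\chi=\pm)=\frac12\pm s$, and assign to its columns, in uniformly random order, the parameters
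\[
-\ell+\log(1+u_j^\chi/q),\qquad j=1,2,3.
\]
At most five columns are left over. They have $\beta_j=-\ell$, except that $\beta_n=0$. This prior is supported on $\mathcal H$, and $\alpha_1-\alpha_2$ is nonrandom under it.

\subsubsection{Reduction to independent triples}

We modify the adjacency matrix in two ways. In the columns that belong to triples, we add diagonal entries $a_{jj}\sim P_{\alpha_j+\beta_j}$, independently given $\theta$. In the leftover columns, we delete the entries of rows $1$ and $2$. The resulting change in $d$ has expected squared Euclidean norm at most $C(np+q^2)$. By \eqref{eq:lip}, $\Hel^2(\rho,\rho(\cdot-k))\le k^2/(2\sigma^2)$. So, by \eqref{eq:scales}, the law of $z$ changes by at most $C/\nu$ in total variation. We work with the modified matrix from now on.

For one triple, we use the following notation.
\begin{itemize}
\item $A$ is the $2\times3$ block of hub entries, and $W\in\Z^2$ is its vector of row sums.
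\item $S=(S_3,\ldots,S_n)$ lists the sums of the other rows over the triple.
\item $X\in\Z^3$ lists the column sums, each reduced by $k_0=\lfloor(n-2)\mu(-2\ell)\rfloor$.
\item $Z$ is $X$ plus the three noise variables of these columns.
\end{itemize}
Here we have restored the original sign of the in-degrees, which does not affect \eqref{eq:lip}. Let $Q_s$ be the law of $(S,Z,A)$ under the prior, and let $\bar Q_s$ be the law of $(S,Z)$. The triples are independent. The release is a function of
\begin{equation}\label{eq:reveal}
(S^g,Z^g)_{g\le J},\qquad \sum_{g\le J}W^g,
\end{equation}
and of independent variables whose law does not depend on $s$. It therefore suffices to compare the laws of \eqref{eq:reveal}.

\subsubsection{The information in one triple}

The next lemma explains why we use triples: revealing $S$ tells very little about $\chi$.

\begin{lemma}\label{le:rows}
Let $\pi(S)=|\P(\chi=+\mid S)-\P(\chi=+)|$. Then $\E\pi(S)^2\le C\nu^{-3}$.
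\end{lemma}

\begin{proof}
Given $\chi=\pm$, the $S_i$ are independent, with mass at $k$ proportional to
\[
h_k^\pm=p^k\sum_{\substack{k_1+k_2+k_3=k\\0\le k_j<q}}\ \prod_{j=1}^3(1+u_j^\pm/q)^{k_j},\qquad0\le k\le3(q-1).
\]
The sum has $N_k\le(k+1)^2$ terms, each at least $c$. Expand it in powers of $u$. The terms of even degree agree for the two signs, and the linear term vanishes by symmetry. Thus $h_k^+=h_k^-$ for $k\le2$, while for $k\ge3$,
\[
|h_k^+-h_k^-|\le2p^kN_k\sum_{l\ge3}\binom kl(2u/q)^l\le Cp^kN_k(k/q)^3 .
\]
Hence $\sum_k(\sqrt{h_k^+}-\sqrt{h_k^-})^2\le Cp^3/q^6$. Since $h_0^\pm=1$, normalizing the two sequences costs at most a factor $4$. The conditional laws $f_\pm$ of $S$ therefore satisfy $\Hel^2(f_+,f_-)\le Cnp^3/q^6$. By Bayes' formula,
\[
\E\pi(S)^2\le C\sum\frac{(f_+-f_-)^2}{f_++f_-}\le C\,\Hel^2(f_+,f_-),
\]
and \eqref{eq:scales} completes the proof.
\end{proof}

\begin{lemma}\label{le:fisher}
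We have $\Hel(\bar Q_0,\bar Q_s)\le Cs\nu^{-3/2}$ under \eqref{eq:lap}, and $\Hel(\bar Q_0,\bar Q_s)\le Cs\nu^{-1}$ under \eqref{eq:lip}.
\end{lemma}

\begin{proof}
The score for $s$ in the complete data of a triple is
\[
U=\frac{\chi}{1/2+\chi s}+\sum_{a=1}^2t_a'(s)\Big\{\frac{W_a}q-M_\chi(t_a(s))\Big\}.
\]
It satisfies $|U|\le C$ and $\E U=0$. Moreover, $\E[UW]=\frac{d}{ds}\E W=0$ by \eqref{eq:match}. The Fisher information of $\bar Q_s$ is $I(s)=\E(\E[U\mid S,Z])^2$, and $\Hel(\bar Q_0,\bar Q_s)\le\frac12\int_0^s\sqrt I$. We bound $I$.

Given $\theta$, an entry of the triple outside the hub rows is truncated geometric, with ratio at most $9p/8<1/2$. Its mean is $\mu(-2\ell)+O(p/q)$. Its centered moment generating function at $r$ is at most $e^{Cpr^2}$ for $|r|\le1/4$. The hubs add at most $2q$ to each column. By \eqref{eq:scales}, $\E\exp(c\|X\|_1/B)\le C$. So, for large $C_0$, the variable $\varrho=\|X\|_1/\sigma$ satisfies
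\begin{equation}\label{eq:rho}
\E[\varrho^ke^{3\varrho}]\le C\nu^{-k},\qquad k=2,3.
\end{equation}
The event $\mathcal G=\{\E[\varrho\mid S]\le1\}$ thus has $\P(\mathcal G^c)\le C\nu^{-3}$.

For $k\in\Z^3$, let $\rho_3(k)=\prod_j\rho(k_j)$ and $\lambda(k)=\rho_3(k-X)/\rho_3(k)$. Given $S$, the mass of $Z$ at $k$ is $\rho_3(k)\E[\lambda(k)\mid S]$. By \eqref{eq:lip} and Jensen's inequality, $\E[\lambda(k)\mid S]\ge e^{-1}$ on $\mathcal G$. Bayes' formula now gives
\begin{equation}\label{eq:I}
I(s)\le C\nu^{-3}+C\,\E\Big[1_{\mathcal G}\sum_k\rho_3(k)\big(\E[U\lambda(k)\mid S]\big)^2\Big].
\end{equation}

The pair $(U,W)$ is independent of $S$ given $\chi$. Since $U$ and $UW$ are centered,
\[
|\E[U\mid S]|\le C\pi(S),\qquad|\E[U(W_1+W_2)\mid S]|\le Cq\,\pi(S).
\]
The three columns are exchangeable, and permuting them leaves $U$ and $S$ unchanged. Therefore
\[
3\,\E[UX_j\mid S]=\Big(\sum_iS_i-3k_0\Big)\E[U\mid S]+\E[U(W_1+W_2)\mid S].
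\]
On $\mathcal G$ we have $|\sum_iS_i-3k_0|\le\sigma+6q$, and so $|\E[UX_j\mid S]|\le C\sigma\pi(S)$.

Under \eqref{eq:lap}, write
\[
\lambda(k)=1+\sigma^{-1}\sum_jX_j\sgn(k_j)+r(k).
\]
If $|k_j|\ge|X_j|$ for all $j$, then $\lambda(k)=\exp\{\sum_jX_j\sgn(k_j)/\sigma\}$, and $|r(k)|\le\varrho^2e^\varrho$. The remaining $k$ have $\rho_3$-mass at most $C\varrho$, and they satisfy $|r(k)|\le2\varrho e^\varrho$. Thus $\sum_k\rho_3(k)r(k)^2\le C\varrho^3e^{3\varrho}$. Inserting these bounds in \eqref{eq:I}, and using \eqref{eq:rho} and Lemma~\ref{le:rows}, we get $I(s)\le C\nu^{-3}$.

Under \eqref{eq:lip} alone, we use $|\lambda(k)-1|\le\varrho e^\varrho$ in \eqref{eq:I} and get $I(s)\le C\nu^{-2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}]
It remains to account for the hub totals in \eqref{eq:reveal}. Write $h=\Hel(\bar Q_0,\bar Q_s)$. Let $Q'$ be the law obtained by drawing $(S,Z)$ from $\bar Q_s$ and then $A$ from $Q_0(\cdot\mid S,Z)$. Then
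\[
\TV(Q_0^{\otimes J},Q'^{\otimes J})\le\sqrt J\,h,\qquad \TV(Q',Q_s)\le Cs,\qquad\|\E_{Q'}W-\E_{Q_s}W\|_1\le Cqh .
\]
The second bound uses $|U|\le C$, and the third uses $\E_{Q_s}W=\E_{Q_0}W$.

Given $\theta$ and the entries outside the hub rows, the probabilities of any two values of $A$ are within a factor $e^{12}$. By \eqref{eq:lip}, changing $A$ changes the likelihood of $Z$ by a factor at most $e^3$. So, under both $Q'$ and $Q_s$, the conditional law of $A$ given $(S,Z)$ is at least $c_1=e^{-15}$ times the uniform law.

We couple $Q'$ and $Q_s$ as follows, independently for each triple. Use the same $(S,Z)$. With probability $c_1$, use the same independent uniform block $A$. Otherwise, couple the two residual laws maximally. The blocks then differ with probability $\TV(Q',Q_s)\le Cs$. Hence the difference $\Delta\in\Z^2$ between the two values of $\sum_gW^g$ satisfies
\[
\E\|\Delta\|_1\le Cq\big(Jh+\sqrt{Js}\big).
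\]

Let $J'$ be the number of triples with a uniform block. Then $J'\ge c_1J/2$ except with probability $C/n$. Condition on everything except the first columns of these $J'$ blocks. This fixes $\Delta$ and all $(S^g,Z^g)$. The coordinates of $\sum_gW^g$ become independent shifted sums of $J'$ uniform variables on $\{0,\ldots,q-1\}$. Such a sum has a log-concave mass function, whose maximum is at most $C/(q\sqrt{J'})$. By unimodality, this maximum is also the total variation distance to a unit shift. A shift by $\Delta$ therefore costs at most $C\|\Delta\|_1/(q\sqrt{J'})$.

Collecting the bounds, the laws of the original release under the priors with indices $0$ and $s$ are at total variation distance at most
\[
C\big(\sqrt n\,h+\sqrt s+\nu^{-1}+n^{-1}\big).
\]
In case (i), take $s=c\min\{\nu^{3/2}/\sqrt n,1\}$, and in case (ii), take $s=c\nu/\sqrt n$. By Lemma~\ref{le:fisher}, the distance is at most $1/2$ if $c$ is small and $C_0$ is large. By Lemma~\ref{le:path}, the two values of $\alpha_1-\alpha_2$ differ by at least $cs/q$. Any estimator therefore errs by at least half of this difference, with probability at least $1/4$, under one of the two priors.
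\end{proof}

\subsection{Proofs for Theorem \ref{th:upper}}

We take $n$ large. Let $x^*=\Pi x$ be the centered true parameter, $y^*=\Phi(x^*)$ and $D=(n-2)e^{-2L}/4$. The matrix $V$ is the Laplacian of a graph on $2n$ vertices, the $n$ rows and the $n$ columns, with weights $w_e\ge e^{-2L}/4$. With unit weights, its eigenvalues are $0$, $n-2$, $n$ and $2n-2$. Therefore
\begin{equation}\label{eq:D}
V\succeq D\Pi,\qquad v_a\ge D,\qquad q^2/D\le q\sigma/D\le C\nu .
\end{equation}
Let $V^+$ be the pseudoinverse of $V$. For a vector $h$ and an edge $e$, write $\nabla_eh=b_e^\top h$, and let $\bar h_e$ be the average of $h$ at the two ends of $e$.

\subsubsection{A norm adapted to the moment equations}

For $a\ne b$, put $g^{ab}=V^+(\one_a-\one_b)$ and $\phi^{ab}=|g^{ab}|+1/(nD)$, coordinatewise. For a complex function $f$ on the edges, and complex vectors $h$ and $y$ with sum zero, define
\[
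[f]^2=\max_{a\ne b}\sum_ew_e\bar\phi^{ab}_e|f_e|^2,\qquad\|h\|_\star=\max\{\|h\|_\infty,[\nabla h]\},\qquad\|y\|=\|V^+y\|_\star .
\]
The seminorm $[\nabla h]$ is modelled on the description of bounded mean oscillation by Green functions. Let $\mathsf Pf=V^+\sum_ew_ef_eb_e$.

\begin{lemma}\label{le:norm}
We have $\|\phi^{ab}\|_1\le34/D$ and $\|V\phi^{ab}\|_1\le4$. Moreover, for all $y\in\mathbb C^{2n}$ and all $f$,
\[
\|\Pi y\|\le C\|y\|_\infty/D,\qquad\|\mathsf Pf\|_\star\le C\sqrt{\log n}\,[f].
\]
\end{lemma}

\begin{proof}
Write $g=g^{ab}$ and $\phi=\phi^{ab}$. Let $m$ be a median of $g$ over the columns, and $m'$ a median over the rows. Summing $Vg$ over the set $\{g>m\}$ gives
\[
\sum_{g_k>m\ge g_l}w_{kl}(g_k-g_l)\le1,
\]
where $w_{kl}$ is the weight between the vertices $k$ and $l$. Every row is adjacent to at least $n/2-1$ columns with $g\le m$. Hence $\sum_{i\le n}(g_i-m)_+\le2/D$. By symmetry, $\sum_i|g_i-m|\le4/D$ and $\sum_j|g_{n+j}-m'|\le4/D$. The first of these gives $n|m-m'|\le8/D$. Thus $\sum_k|g_k-m|\le16/D$, and $\|g\|_1\le32/D$ because $g$ has sum zero. This bounds $\|\phi\|_1$. Next, $(V\phi)_k\le\sgn(g_k)(Vg)_k$ and $V\phi$ has sum zero, so $\|V\phi\|_1\le4$.

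It suffices to prove the last two claims for real $y$ and $f$. The product rule $\nabla_e(\phi r)=\bar\phi_e\nabla_er+\bar r_e\nabla_e\phi$ gives, for real $r$, the Caccioppoli-type identity
\begin{equation}\label{eq:cacc}
\sum_ew_e\bar\phi_e(\nabla_er)^2=(\phi r)^\top Vr-\tfrac12(r^2)^\top V\phi,
\end{equation}
where products of vectors are coordinatewise.

For $r=V^+y$, we have $r_a-r_b=g^\top y$. As $r$ has sum zero, $\|r\|_\infty\le32\|y\|_\infty/D$. Since $Vr=\Pi y$, the right side of \eqref{eq:cacc} is at most $C\|y\|_\infty^2/D^2$.

Now let $r=\mathsf Pf$, and put $\Psi(t)=\int_0^t\{|s|+1/(nD)\}^{-1}ds$. Then $|\nabla_e\Psi(g)|\ge|\nabla_eg|/(2\bar\phi_e)$, and so
\[
\sum_ew_e(\nabla_eg)^2/\bar\phi_e\le2\Psi(g)^\top Vg=2\{\Psi(g_a)-\Psi(g_b)\}\le4\log(1+32n).
\]
By the Cauchy--Schwarz inequality, $\sum_ew_e|f_e||\nabla_eg|\le C\sqrt{\log n}\,[f]$. This sum bounds $|r_a-r_b|$, so $\|r\|_\infty\le C\sqrt{\log n}\,[f]$. Since $|\nabla_e\phi|\le|\nabla_eg|$, it also gives
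\[
(\phi r)^\top Vr=\sum_ew_ef_e(\bar\phi_e\nabla_er+\bar r_e\nabla_e\phi)\le[f][\nabla r]+C(\log n)[f]^2 .
\]
Maximizing \eqref{eq:cacc} over $a$ and $b$, we get $[\nabla r]^2\le[f][\nabla r]+C(\log n)[f]^2$, which proves the claim.
\end{proof}

\begin{lemma}\label{le:noise}
Let $Y_e$ be independent centered complex variables with $|Y_e|\le10q$ and $\E|Y_e|^2\le100w_e$. Let $\eta'$ be a random vector with $\|\eta'\|_\infty\le3\|\eta\|_\infty$. Then $\xi=\sum_eY_eb_e+\Pi\eta'$ satisfies
\[
(\E\|\xi\|^{4K})^{1/(4K)}\le\tau:=C(D^{-1/2}+\sigma/D)\log n .
\]
\end{lemma}

\begin{proof}
The norm $\|\cdot\|_\star$ is a maximum of at most $5n^2$ Hilbertian seminorms. Let $|\cdot|$ be one of them, and let $r=V^+(d-\E d)$, whose covariance matrix is $V^+$. We claim that
\[
\sum_ew_e|V^+b_e|^2=\E|r|^2\le C/D .
\]
For a coordinate, this is $V^+_{kk}\le1/D$. For the other seminorms, the expectation of \eqref{eq:cacc} is at most $\|\phi\|_1+2/D$. By Lemma~\ref{le:norm} and \eqref{eq:D}, $|Y_eV^+b_e|\le Cq/D\le CD^{-1/2}$. So (I1) gives
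\[
\P\Big(\Big\|\sum_eY_eb_e\Big\|\ge CuD^{-1/2}\Big)\le10n^2e^{-u},\qquad u\ge1 .
\]
Also $\|\Pi\eta'\|\le C\|\eta\|_\infty/D$ and $\P(\|\eta\|_\infty\ge u\sigma)\le4ne^{-u}$. Integrating the two tails proves the lemma.
\end{proof}

\subsubsection{The inverse map and the bias operator}

On complex vectors with sum zero, define the dual norms $|h|_+=\|V^{1/2}h\|_2$ and $|y|_-=\|(V^+)^{1/2}y\|_2$. We measure gradients by
\[
N(h)=|h|_++\sigma\|h\|_2 .
\]
For real $h$, the variable $h^\top z$ has standard deviation at most $CN(h)$. By \eqref{eq:D}, $N(h)\le(1+\sigma/\sqrt D)|h|_+$, and so
\begin{equation}\label{eq:gain}
|h|_+\le qM/\sqrt D\quad\text{implies}\quad N(h)\le C\sqrt\nu\,M .
\end{equation}
Let $\mathcal U_r$ be the complex ball $\|y-y^*\|<r$. For $F$ holomorphic on $\mathcal U_r$, let $\partial F$ be its gradient, taken with sum zero, and put $\Lambda_r(F)=\sup_{\mathcal U_r}N(\partial F)$. Write $\Omega=\omega_{ab}+\sigma\omega_{ab}^2$.

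\begin{lemma}\label{le:inverse}
Let $r_0=c/(q\sqrt{\log n})$ with $c$ small. The real points of $\mathcal U_{r_0}$ lie in $\mathcal O$, and $x(y)$ extends holomorphically to $\mathcal U_{r_0}$, with $\|x(y)-x^*\|_\star\le2r_0$. Its derivative $\dot x$ in a direction $\dot y$ satisfies $|\dot x|_+\le2|\dot y|_-$. Furthermore,
\[
\Lambda_{r_0}(F_0)\le C\Omega,\qquad N\big(\partial F_0(y^*)-\Pi(\one_a/v_a-\one_b/v_b)\big)\le C\sqrt\nu\,\omega_{ab}.
\]
\end{lemma}

\begin{proof}
Define $f(h)$ by $w_ef_e(h)=\mu(t_e+\nabla_eh)-\mu(t_e)-w_e\nabla_eh$. The equation $\Phi(x^*+h)=y$ becomes
\[
h=V^+(y-y^*)-\mathsf Pf(h).
\]
For $h$ and $h'$ in the ball $\|\cdot\|_\star\le2r_0$, Lemmas~\ref{le:edge}(ii) and \ref{le:norm} give
\begin{equation}\label{eq:contr}
\|\mathsf Pf(h)-\mathsf Pf(h')\|_\star\le Cq\sqrt{\log n}\,(\|h\|_\star+\|h'\|_\star)\|h-h'\|_\star .
\end{equation}
For small $c$, the right side of the equation maps this ball into itself and is a contraction with constant $1/2$. Its iterates from $0$ are holomorphic in $y$, are real for real $y$, and converge uniformly. This proves the first assertion.

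The Jacobian of $\Phi$ at $x(y)$ is a Laplacian $V_y$ with complex weights satisfying $|w_e(y)/w_e-1|\le1/2$. Hence $\mathrm{Re}\sum_ew_e(y)|\nabla_eh|^2\ge|h|_+^2/2$. It follows that $|V_y^{-1}\dot y|_+\le2|\dot y|_-$, where the inverse is taken on vectors with sum zero.

Let $v_a(y)$ be the $a$th diagonal entry of $V_y$, and let $p^a$ have the entries $w_{ak}(y)/v_a(y)$. Then $V_y\one_a/v_a(y)=\one_a-p^a$, and therefore
\[
\partial F_0(y)=V_y^{-1}(\one_a-\one_b)=\Pi\Big(\frac{\one_a}{v_a(y)}-\frac{\one_b}{v_b(y)}\Big)+V_y^{-1}(p^a-p^b).
\]
The first term has $N\le C\Omega$. Since $\|p^a\|_2^2\le Cq^2/v_a$, the second has $|\cdot|_+\le Cq\omega_{ab}/\sqrt D$. Now apply \eqref{eq:gain}.
\end{proof}

Put $\delta=r_0/(K+2)$ and $\gamma=\tau/\delta$. By \eqref{eq:D} and the assumption on $\nu$,
\begin{equation}\label{eq:gamma}
\gamma\le C\sqrt\nu\,(\log n)^{5/2}=o(1/\log n).
\end{equation}
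Suppose that $F$ is holomorphic on $\mathcal U_r$ and that $\|y-y^*\|\le r-\delta$. Cauchy's estimate on the complex line through $y$ in the direction $\xi$ gives, for $l\ge1$,
\begin{equation}\label{eq:cauchy}
\begin{aligned}
N\big((\partial F)^{(l)}(y)[\xi^l]\big)/l!&\le\Lambda_r(F)(\|\xi\|/\delta)^l,\\
\big|F^{(l)}(y)[\xi^l]\big|/l!&\le\Lambda_r(F)\,|\xi|_-(\|\xi\|/\delta)^{l-1}.
\end{aligned}
\end{equation}
Let $Q_y(\xi)=\sum_{l=2}^KF^{(l)}(y)[\xi^l]/l!$. Its gradient in $\xi$ is $\sum_{l=1}^{K-1}(\partial F)^{(l)}(y)[\xi^l]/l!$. So, for any $\xi$ as in Lemma~\ref{le:noise},
\begin{equation}\label{eq:gradQ}
\{\E N(\partial Q_y(\xi))^4\}^{1/4}\le2\gamma\Lambda_r(F).
\end{equation}

\begin{lemma}\label{le:bias}
If $\delta<r\le r_0$ and $F$ is holomorphic on $\mathcal U_r$, then $\B F$ extends holomorphically to $\mathcal U_{r}$, and $\Lambda_{r-\delta}(\B F)\le C\gamma\Lambda_r(F)$.
\end{lemma}

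\begin{proof}
The expression \eqref{eq:B} is a polynomial in the derivatives of $F$ at $y$ and in the moments $m_l(b_e^\top x(y))$. This gives the extension.

Fix $y\in\mathcal U_{r-\delta}$. Take pairs $(Y_e,Y_e^\circ)$ from Lemma~\ref{le:edge}(iii), with $t=t_e$ and $t'=b_e^\top x(y)$, independent of each other and of $\eta$. Then $\B F(y)=\E Q_y(\xi)$, where $\xi=\sum_eY_eb_e+\Pi\eta$.

The gradient of $\B F$ has two parts. Differentiating the derivatives of $F$ gives $\E\sum_{l=2}^K(\partial F)^{(l)}(y)[\xi^l]/l!$. By \eqref{eq:cauchy} and Lemma~\ref{le:noise}, this part has $N\le2\gamma^2\Lambda_r(F)$. Differentiating the moments gives a vector $G$ which, by Lemma~\ref{le:edge}(iii), satisfies
\[
G^\top\dot y=\E\Big[\partial Q_y(\xi)^\top\sum_e(\nabla_e\dot x)Y_e^\circ b_e\Big].
\]
The $Y_e^\circ$ are independent and centered, and $|b_e|_-^2\le2/D$. Hence
\[
\E\Big|\sum_e(\nabla_e\dot x)Y_e^\circ b_e\Big|_-^2\le\frac{Cq^2}D\sum_ew_e|\nabla_e\dot x|^2\le\frac{Cq^2}D|\dot y|_-^2 .
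\]
By \eqref{eq:gradQ} and duality, $|G|_+\le Cq\gamma\Lambda_r(F)/\sqrt D$. Now \eqref{eq:gain} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:upper}]
Let $F_k=(-\B)^kF_0$ and $F=\sum_{k=0}^KF_k$. Lemmas~\ref{le:inverse} and \ref{le:bias} give
\[
\Lambda_\delta(F_k)\le C(C\gamma)^k\Omega,\qquad\Lambda_\delta(F)\le C\Omega .
\]
Let $\xi=\Pi z-y^*$ be the actual error, and let $Q=Q_{y^*}$ be the polynomial associated with $F$. By Lemma~\ref{le:noise}, $\|\xi\|\le3\tau=3\gamma\delta$ with probability tending to one. On this event, $\Pi z\in\mathcal O$. We also have $\E|\xi|_-^2\le2n+Cn\sigma^2/D\le Cn^2$, while $(C\gamma)^K$ tends to zero faster than any power of $n$. By \eqref{eq:cauchy}, the Taylor terms of order above $K$ are negligible:
\begin{equation}\label{eq:taylor}
T_{ab}=\{F(y^*)+\E Q(\xi)\}+\partial F(y^*)^\top\xi+\{Q(\xi)-\E Q(\xi)\}+o_p(\Omega).
\end{equation}
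We treat the three terms in turn.

\emph{The constant term.} The sum telescopes:
\[
F(y^*)+\E Q(\xi)=(F+\B F)(y^*)=x_a-x_b+\B F_K(y^*).
\]
By \eqref{eq:cauchy} and Lemma~\ref{le:noise}, $|\B F_K(y^*)|\le Cn(C\gamma)^K\Omega=o(\Omega)$.

\emph{The linear term.} By Lemma~\ref{le:inverse} and the bounds on $F_k$, the vector $\partial F(y^*)$ differs from $\Pi(\one_a/v_a-\one_b/v_b)$ by $o(\Omega)$ in the norm $N$. Hence
\[
\partial F(y^*)^\top\xi=\xi_a/v_a-\xi_b/v_b+o_p(\Omega).
\]
Each $\xi_k$ differs from $z_k-\E z_k$ by the average of $\eta$, which is $O_p(\sigma/\sqrt n)$. This gives the leading term in \eqref{eq:oracle}.

\emph{The nonlinear term.} Write $\xi=\sum_sX_sb_s$ with independent centered $X_s$. The index $s$ runs over the edges, with $X_e=a_e-\E a_e$, and over the vertices, with $X_k=\eta_k$ and $b_k=\Pi\one_k$. By (I3),
\[
\Var Q(\xi)\le\sum_s\E\Big[X_s^2\sup_{0\le u\le1}|b_s^\top\partial Q(\xi-uX_sb_s)|^2\Big].
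\]
We move all these gradients to a common point. Let the $\zeta_s$ be independent and uniform on the unit circle, and put $\tilde\xi=\sum_s(1+2\zeta_s)X_sb_s$. The function $|b_s^\top\partial Q(\tilde\xi)|^2$ is subharmonic in each $\zeta_{s'}$. The point $\xi-uX_sb_s$ corresponds to $\zeta_s=-u/2$ and $\zeta_{s'}=0$ for $s'\ne s$. Since the Poisson kernel at radius at most $1/2$ is bounded by $3$,
\[
\Var Q(\xi)\le3\,\E\sum_sX_s^2|b_s^\top\partial Q(\tilde\xi)|^2\le3\,\E\big[\Gamma\,N(\partial Q(\tilde\xi))^2\big],
\]
where
\[
\Gamma=\max\Big\{\Big\|\sum_eX_e^2(V^+)^{1/2}b_eb_e^\top(V^+)^{1/2}\Big\|_{\rm op},\ \frac{\|\eta\|_\infty^2}{\sigma^2}\Big\}.
\]
The matrices in this sum have norm at most $2q^2/D\le1$, and their expectations add up to $\Pi$. So (I2) and the tail bound for $\eta$ give $\E\Gamma^2\le C(\log n)^4$. Lemma~\ref{le:noise} applies to $\tilde\xi$. By the Cauchy--Schwarz inequality, \eqref{eq:gradQ} and \eqref{eq:gamma},
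\[
\Var Q(\xi)\le C(\log n)^2\gamma^2\Omega^2=o(\Omega^2).
\]
This proves \eqref{eq:oracle}.

If $\sigma\omega_{ab}\to0$, the contribution of $\eta$ to \eqref{eq:oracle} is $o_p(\omega_{ab})$. The rest of the leading term is a sum of independent centered variables, each bounded by $q\omega_{ab}^2=o(\omega_{ab})$. Its variance is $\omega_{ab}^2+2w_{ab}/(v_av_b)=\{1+o(1)\}\omega_{ab}^2$. Lindeberg's theorem gives the normal limit. Finally, $qr_0\to0$, so Lemmas~\ref{le:edge}(ii) and \ref{le:inverse} show that evaluating $\omega_{ab}$ at $x(\Pi z)$ changes it by a factor $1+o_p(1)$.
\end{proof}

\subsection{Proofs for the examples}

\begin{proof}[Proof of Proposition \ref{pr:other}]
Put $X_j=(a_{1j}-a_{2j})/q$ for $3\le j<n$, and define
\[
G(t)=\sum_j\frac{X_j}{1+e^{tX_j}} .
\]
Draw $T\in[-5,5]$ with density proportional to $\exp(-\epsilon|G(t)|/4)$, and output $T/q$. Changing one edge changes $G$ by at most $2$, so this exponential mechanism is $\epsilon$-edge differentially private [\citet{MT}].

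Let $t^*=q(\alpha_1-\alpha_2)\in[-4,4]$. Since $\P(X_j=u)=e^{t^*u}\P(X_j=-u)$, we have $\E G(t^*)=0$ and $G(t^*)=O_p(\sqrt n)$. By Lemma~\ref{le:edge}(i), $\E X_j^2\ge c$. Hence $cn\le-G'\le n$ on $[-5,5]$ with probability tending to one. Thus $G$ has a root within $O_p(n^{-1/2})$ of $t^*$, and $T$ lies within $O_p(1/(n\epsilon))$ of that root.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:bias}]
By \eqref{eq:winf}, there is $t_0\in(0,1)$ with $w_\infty'(-t_0)>0$. Take $\alpha_1=1/2$ and $\alpha_2=1/2-t_0/q$, and set all other coordinates of $\theta$ equal to $-1/2$. Here $D\asymp n$, $\sigma\le2q$ and $\tau\asymp n^{-1/2}\log n$. The lemmas of the preceding subsection apply, and we again write $\xi=\Pi z-y^*$.

We first construct $\widehat\theta$. For real $h$ with sum zero and $\|h\|_\star\le4\tau$, and for the edges $e=(i,n)$ with $i<n$, put
\[
\zeta_i(h)=\mu(t_e+\nabla_eh+s)-\mu(t_e+\nabla_eh).
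\]
The other coordinates of $\zeta(h)$ are zero, and $s=s(h)$ is determined by $\sum_i\zeta_i(h)=\sum_k\eta_k$. Both $\mu$ and $q-1-\mu$ are at least $c$ on $[-2,2]$, and $\sum_k\eta_k=o_p(n)$. So, with probability tending to one, $s(h)$ exists for all such $h$ and is continuous.

Lemma~\ref{le:norm} and \eqref{eq:contr} give
\[
\|V^+\zeta(h)+\mathsf Pf(h)\|_\star\le Cq(\log n)^{5/2}/n=o(n^{-1/2}).
\]
On the event $\|\xi\|\le3\tau$, Brouwer's theorem therefore yields a solution of $h=V^+\xi-V^+\zeta(h)-\mathsf Pf(h)$. It satisfies $\Phi(x^*+h)=z-\zeta(h)$. Lowering the last coordinate of $x^*+h$ by $s(h)$ solves the first $2n-1$ equations of $\Phi(x)=z$. Thus $\widehat\theta$ exists, and its error for $\alpha_1-\alpha_2$ is $h_1-h_2$.

Let $m$ and $\Sigma$ be the empirical mean and variance of $h_{n+j}$ over $3\le j<n$. These columns have a common value $v=v_{n+j}\asymp n$. By the last display and Lemma~\ref{le:inverse}, the differences of the $h_{n+j}$ agree with those of the $\xi_{n+j}/v$, up to an error whose empirical mean square is $o_p(1/n)$. Their in-degrees are independent with bounded kurtosis, and $\sigma^2=o(v)$. Hence $\Sigma=\{1+o_p(1)\}/v$.

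Put $u_a=h_a-m$, $s_1=0$ and $s_2=-t_0/q$. Average the equation of row $a\in\{1,2\}$ over the same columns; the omitted columns contribute $O(q)$ to the sum. Since $|w''|\le Cq^4$ and $q\|h\|_\infty\to0$, Taylor's formula gives
\[
w(s_a)u_a+\tfrac12\{w'(s_a)+o(q^3)\}(u_a^2+\Sigma)=O_p(q/\sqrt n).
\]
Here $w(s_a)\asymp q^2$, $w'(s_1)=0$ and $w'(s_2)/q^3\to w_\infty'(-t_0)>0$. Also $q^3u_a^2=o(q^2|u_a|)$, and $q/\sqrt n=o(q^3/n)$. Consequently $u_1=o_p(q/n)$, while $u_2\le-cq/n$ with probability tending to one. Both $\omega_{12}$ and its estimate are of order $1/(q\sqrt n)$, which proves the proposition.
\end{proof}

\end{document}
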